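# Berry–Esseen bounds for efficient estimation in transformation models under arbitrary right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators of the Euclidean parameter of a censored transformation model are known to be asymptotically normal when a positive fraction of the sample is at risk at the end of follow-up. We replace this limit theorem by finite sample bounds. Given lower bounds on information and identifiability, they are uniform in the transformation, the covariates and the censoring distribution. If $\nu$ is the expected number of observed failures, our standardized estimator is within $K\nu^{-1/2}$ of the normal law over convex sets, also after studentization. Its linearization error is of order $\nu^{-1}\{1+\min(\tau,\log\nu)\}^{1/2}$, where $\tau\le\infty$ is the transformed length of follow-up. No estimator can improve either rate.

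## 1. Introduction

In Cox's model [5], a failure time with covariate $z$ has cumulative hazard $\Gamma(t)\exp(\theta^Tz)$, where $\Gamma$ is unknown and increasing. A transformation model replaces this by

$$A(\Gamma(t),\theta,z),\tag{1.1}$$

where $A$ is a known family of cumulative hazards, called the core model. The proportional odds model and the usual frailty models are of this form.

Efficiency of nonparametric maximum likelihood was proved by Murphy, Rossini and van der Vaart [14] for proportional odds, and in [12, 20] for larger classes. These results require a positive probability of being at risk at the end of the study. Li et al. [13] obtain a similar situation for uncensored responses by censoring the tails artificially. Bickel and Ritov [3] studied the rank likelihood of uncensored data.

Dabrowska [6, 7] expressed the efficient score through a Fredholm equation. Her main result [7, Propositions 4.1–4.2] is that the associated Z-estimator and one-step estimator are asymptotically normal and efficient. It concerns a fixed distribution whose censoring law has an atom at the end of follow-up.

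Less is known about the accuracy of these approximations. For Cox's model, Gu [9] obtained an Edgeworth expansion; see also [16]. Cheng and Kosorok [4] obtained a linearization error $O_P(n^{-1})$ in the Cox and proportional odds models, at a fixed distribution with truncated follow-up. We know of no published Berry–Esseen bound for an efficient estimator in the general model (1.1).

In this paper we give an estimator $\hat\theta$ of the type considered in [6, 7] for which

$$\sup_{B\text{ convex}}\big|P\{I^{1/2}(\hat\theta-\theta_0)\in B\}-\Phi_d(B)\big|\le K\nu^{-1/2}.\tag{1.2}$$

Here $I$ is the efficient information in the sample, $\Phi_d$ is the standard normal law, and $\nu$ is the expected number of observed failures. Censoring may be continuous, discrete, absent, or so heavy that $\nu/n\to0$, and the observations need not be identically distributed. In particular, follow-up may end at a continuity point of the censoring law, a case in which [7] left consistency open. We also find the exact order of the linearization error and prove a second order efficiency property.

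Our assumption on the core asks for three derivatives and an integrable envelope. In these respects it is stronger than that of [7], but it holds in both examples worked out there. We treat only the efficient member of the class of estimators in [7].

The proof has two main steps. First, we replace the Fredholm equation by a Riccati equation, a device from linear filtering [10, 11]. The estimated weights then become predictable, and martingale inequalities apply until the risk set is exhausted. Second, we apply an inequality of Shao and Zhang [17] conditionally on the long-term survivors. Applied directly, it would lose a factor $\sqrt{\log\nu}$ in (1.2).

Section 2 derives the Riccati form of the information bound, and Section 3 gives examples. Section 4 defines the estimator and states the main results, which are proved in Sections 5 and 6.

## 2. Information bound

### 2.1 Martingale identities

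We observe independent triples $(X_i,\delta_i,Z_i)$, $i\le n$, with $X_i=T_i\wedge C_i$ and $\delta_i=1(T_i\le C_i)$. The laws of the pairs $(C_i,Z_i)$ are arbitrary. They may depend on $i$ or be degenerate, and $C_i=\infty$ is allowed. Given $(C_i,Z_i)$, the time $T_i$ has cumulative hazard $A(\Gamma_0(t),\theta_0,Z_i)$, where $\Gamma_0$ is an increasing homeomorphism of an interval $[0,\tau_F)$ onto $[0,\infty)$.

Our estimator uses the $X_i$ only through their order. We therefore measure time on the scale of $\Gamma_0$, so that $\Gamma_0(t)=t$.

Put $\alpha=\partial A/\partial x$, $\alpha_i(t)=\alpha(t,\theta_0,Z_i)$, $Y_i(t)=1(X_i\ge t)$ and $N_i(t)=\delta_i1(X_i\le t)$. Let $\mathcal F_t$ be generated by all $(C_i,Z_i)$ and all $N_i(u)$, $u\le t$. The processes

$$M_i(t)=N_i(t)-\int_0^tY_i\alpha_i\,du$$

are orthogonal martingales. For predictable $f_i$ and $p\ge2$, Rosenthal's inequality for point processes [19] states that

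$$E\Big|\sum_i\int f_i\,dM_i\Big|^p\le K_pE\Big(\sum_i\int|f_i|^2Y_i\alpha_i\,dt\Big)^{p/2}+K_pE\sum_i\int|f_i|^pY_i\alpha_i\,dt.\tag{2.1}$$

### 2.2 Assumptions and notation

Let $\ell=\log\alpha$, and write $\ell'$ and $\dot\ell$ for its derivatives in $x$ and $\theta$.

**Condition 2.1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $\ell(x,\theta,z)$ is three times continuously differentiable in $(x,\theta)\in[0,\infty)\times\Theta$.

(i) The function $\ell$ and its partial derivatives of order at most three are bounded by a constant $K_0$.

(ii) Those derivatives which involve $x$ at least once are bounded by $\psi(x)$, where $\psi$ is bounded, nonincreasing and integrable.

We may assume $\psi(0)>0$ and replace $\psi$ by $\sup_{u\ge0}e^{-u}\psi((x-u)_+)$. Then $\psi>0$, and $\psi(x)\le3\psi(y)$ whenever $|x-y|\le1$. Monotonicity and integrability imply that $x\psi(x)$ is bounded.

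The letters $c,K$ denote positive constants that may change from line to line. They depend only on $\Theta,K_0,\psi$, on the exponents in the formula at hand, and on $\iota,\omega$ of Condition 4.1 once it is imposed.

Set

$$r(t)=\sum_iY_i(t),\quad\bar r=Er,\quad N=\sum_i\delta_i,\quad\nu=EN,\quad\tau=\sup\{t:\bar r(t)>0\}.$$

We assume $\nu\ge1$. Since $c\le\alpha\le K$, we have $c\nu\le\int\bar r\,dt\le K\nu$ and

$$\bar r(u)\le\bar r(t+)e^{-c(u-t)}\quad(u>t),\qquad\bar r(t)\le K\nu e^{-ct}\quad(t\ge1).\tag{2.2}$$

Consequently, for $m\ge0$ and $p\ge1$,

$$\int(1+t)^m\bar r\,dt\le K\nu,\qquad\int(1+t)^m\bar r^{1/2}dt\le K\sqrt\nu,\qquad\sum_iE(\delta_i+X_i)^p\le K\nu.\tag{2.3}$$

Where $\bar r(t)>0$, define

$$s(t)=\sum_iEY_i(t)\alpha_i(t),\qquad e[f](t)=\frac1{s(t)}\sum_iEY_i(t)\alpha_i(t)f(t,Z_i).$$

Let $\operatorname{var}$ and $\operatorname{cov}$ refer to the average $e[\cdot]$. With derivatives evaluated at $(t,\theta_0)$, put

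$$a=e[\ell'],\qquad b=e[\dot\ell],\qquad v=\operatorname{var}[\ell'],\qquad\chi=\operatorname{cov}[\dot\ell,\ell'].$$

### 2.3 Information bound

Let $Q$ and $D$ start from zero and solve

$$Q'=\frac1s-2aQ-svQ^2,\qquad D'=-b-sQ\chi-\beta D,\qquad\text{where }\beta=a+svQ.\tag{2.4}$$

Define

$$\rho=\chi+vD,\qquad g=\dot\ell-b+(\ell'-a)D,\qquad\lambda(t)=\int_t^\tau\exp\Big(-\int_t^u\beta\Big)s(u)\rho(u)\,du,$$

$$\varphi=Q\lambda-D,\qquad w=g-\lambda\{1/s+Q(\ell'-a)\}.\tag{2.5}$$

The identity $Q(t)=\int_0^t\exp\{-\int_u^t(2a+svQ)\}\,du/s(u)$ shows that $Q$ is nonnegative and cannot explode. Together with (2.2), it gives in turn

$$Q\le K/\bar r,\quad|\beta|\le K\psi,\quad|D|\le Kt,\quad|\rho|\le K\psi,\quad|\lambda|\le K\int_t^\tau\bar r\le K\bar r(t+),\quad|g|+|w|\le K.\tag{2.6}$$

Write $w_i(t)=w(t,Z_i)$, $W_i=\int w_i\,dM_i$ and $W=\sum_iW_i$.

The score for $\theta$ is $\sum_i\int\dot\ell\,dM_i$. The scores for $\Gamma$ are $\sum_i\int(f'+\ell'f)\,dM_i$, where $f$ is locally absolutely continuous, $f(0)=0$ and $\int s\,e[(f'+\ell'f)^2]\,dt<\infty$. Scores for the censoring and covariate distributions are orthogonal to integrals with respect to the $M_i$; see [7, Section 2].

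**Proposition 2.1.** Under Condition 2.1, $\varphi'$ is bounded, $w=\dot\ell-\varphi'-\ell'\varphi$, and $W$ is orthogonal to every score for $\Gamma$. Thus $W$ is the efficient score. Its covariance matrix is

$$I=\int_0^\tau s\operatorname{var}[\dot\ell+\ell'D]\,dt.\tag{2.7}$$

*Proof.* We have $\lambda'=\beta\lambda-s\rho$. With (2.4) this gives $\varphi'=b-a\varphi+\lambda/s$, from which the first two assertions follow.

Next, $s\,e[w]=-\lambda$ and $s\,e[w\ell']=s\rho-\beta\lambda=-\lambda'$. Hence

$$\int_0^ts\,e[w(f'+\ell'f)]\,du=-\lambda(t)f(t).$$

Jensen's inequality gives $\int s(f'+af)^2dt<\infty$. Solving for $f$ and using Cauchy–Schwarz, we get $f=O(\bar r^{-1/2})$. Therefore $|\lambda f|(t)=O(\int_t^\tau\bar r^{1/2})\to0$ as $t\uparrow\tau$, which proves orthogonality.

Finally,

$$s\,e[ww^T]-s\operatorname{var}[g]=(1/s+svQ^2)\lambda\lambda^T-sQ(\rho\lambda^T+\lambda\rho^T)=(Q\lambda\lambda^T)',$$

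and $Q\lambda\lambda^T$ vanishes at both ends of $(0,\tau)$. $\square$

The integrand of (2.7) at time $t$ does not depend on later censoring. Integrating it up to $t$ therefore gives the information in a study stopped at $t$.

## 3. Examples

A fixed increasing change of the variable $x$ can be absorbed in $\Gamma$ and leaves the model unchanged. It is enough that Condition 2.1 hold after such a change. The estimator is then computed from the new core.

**Example 3.1. Scale regression.** Let $A(x,\theta,z)=A_0(xe^{\theta^Tz})$ with bounded covariates. Suppose that $\alpha_0=A_0'$ is positive and smooth on $[0,\infty)$. Suppose also that $\alpha_0(x)=x^qG(1/x)$ for $x\ge1$, where $q\ge-1$ and $G$ is positive and smooth on $[0,1]$.

In the variable $y=A_0(x)$, the log hazard is $\theta^Tz+\log\alpha_0(xe^{\theta^Tz})-\log\alpha_0(x)$. For large $x$ and $u=1/x$, it equals

$$(1+q)\theta^Tz+\log G(ue^{-\theta^Tz})-\log G(u),$$

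and $\partial_y=-u^{2+q}G(u)^{-1}\partial_u$. As $2+q\ge1$, every derivative involving $y$ is $O((1+x)^{-2-q})$. This bound is decreasing and is integrable with respect to $dy=\alpha_0\,dx$. So Condition 2.1 holds.

The choice $\alpha_0(x)=(1+\eta x)^q$ covers the generalized odds ratio model ($q=-1$), the inverse Gaussian frailty model ($q=-1/2$) and Cox's model ($q=0$). The half-logistic core has $q=0$ and $G(u)=(1+e^{-1/u})^{-1}$. The half-normal core and the half-$t_k$ core are covered because $1/\alpha_0(x)$ equals, respectively,

$$u\int_0^\infty e^{-t-u^2t^2/2}dt\qquad\text{and}\qquad\frac1u\int_1^\infty\Big(\frac{t^2+ku^2}{1+ku^2}\Big)^{-(k+1)/2}dt.$$

**Example 3.2. Linear hazards.** Let $\alpha=a_\theta(z)+xb_\theta(z)$. Suppose that the coefficients lie between positive constants and have three bounded continuous derivatives in $\theta$. In the variable $y=x+x^2/2$, the hazard is $b_\theta+(a_\theta-b_\theta)(1+2y)^{-1/2}$. We can take $\psi(y)=K(1+y)^{-3/2}$.

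**Example 3.3. Bounded follow-up.** If $\tau\le x_0$ for a known $x_0$, only Condition 2.1(i) on $[0,x_0+1]$ is needed. Compose $\ell$ with a smooth map into that interval which is the identity on $[0,x_0]$ and is eventually constant. The law of the data is unchanged, and (ii) now holds.

## 4. Estimation

Fix $\theta$. We construct step processes $\hat x,\hat Q,\hat D,\hat\eta,U,J,\Lambda$, which start from zero and change only at observed failures. In the following formulas they take their values just before time $t$, and $\ell,\ell',\dot\ell$ are evaluated at $(\hat x,\theta)$. A subscript $i$ indicates the covariate $Z_i$.

Let $\hat s=\sum_iY_i(t)\alpha(\hat x,\theta,Z_i)$ and $p_i=Y_i(t)\alpha(\hat x,\theta,Z_i)/\hat s$. Define $\hat a,\hat b,\hat v,\hat\chi$ as in Section 2.2, using the weights $p_i$ in place of $e[\cdot]$. Put

$$\hat\beta=\hat a+\hat s\hat v\hat Q,\qquad\hat\rho=\hat\chi+\hat v\hat D,\qquad\hat g_i=\dot\ell_i-\hat b+(\ell_i'-\hat a)\hat D.$$

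When subject $i$ fails, make the simultaneous updates

$$\begin{aligned}
\hat x&\leftarrow\hat x+1/\hat s,&\qquad\hat Q&\leftarrow\hat Q\exp(-2\hat a/\hat s-\hat v\hat Q)+1/\hat s^2,\\
\hat D&\leftarrow(1-\hat\beta/\hat s)\hat D-\hat b/\hat s-\hat Q\hat\chi,&\hat\eta&\leftarrow(1-\hat\beta/\hat s)\hat\eta+\hat Q(\ell_i'-\hat a),\\
U&\leftarrow U+\hat g_i-\hat\rho\hat\eta,&J&\leftarrow J+\textstyle\sum_jp_j\hat g_j\hat g_j^T,\\
\Lambda&\leftarrow\Lambda+\ell_i-\log(\hat s/r).
\end{aligned}\tag{4.1}$$

Denote the terminal values by $U(\theta),J(\theta),\Lambda(\theta)$. Let $\tilde\theta$ maximize $\Lambda$ over $\Theta$. Let $\hat\theta$ be a zero of $U$ nearest to $\tilde\theta$, with $\hat\theta=\tilde\theta$ if there is no zero. Ties are broken measurably.

The process $\hat x$ and the criterion $\Lambda$ are the transformation estimate and, up to a constant, the log modified partial likelihood of Bagdonavičius and Nikulin [1]. The process $\hat\eta$ is a filtering correction to $\hat x$. It is linear in the past values of $\ell'_i-\hat a$. After interchanging sums, $U$ takes the form $\sum_i\int\{\dot\ell_i-\hat b-(\ell_i'-\hat a)\hat\varphi\}\,dN_i$ of [6, (2.6)], with $\hat\varphi$ a discrete version of $Q\lambda-D$.

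To state the identifiability assumption, let $\gamma_\theta(0)=0$ and

$$\gamma_\theta'(t)=s(t)\Big/\sum_iEY_i(t)\alpha(\gamma_\theta(t),\theta,Z_i).$$

Then $c\le\gamma_\theta'\le K$ and $\gamma_{\theta_0}(t)=t$. The Kullback–Leibler divergence between the true law of the sample and its law under $(\theta,\gamma_\theta)$ is

$$\mathcal K(\theta)=\int_0^\tau s\,e\big[\ell(t,\theta_0,\cdot)-\ell(\gamma_\theta(t),\theta,\cdot)-\log\gamma_\theta'(t)\big]\,dt.$$

**Condition 4.1.** For a constant $\iota>0$ and a nondecreasing function $\omega$ which is positive on $(0,\infty)$:

(i) $\Theta$ contains the ball of radius $\iota$ about $\theta_0$, and the smallest eigenvalue of $I$ is at least $\iota\nu$.

(ii) $\mathcal K(\theta)\ge\nu\,\omega(|\theta-\theta_0|)$ for all $\theta\in\Theta$.

For iid sampling from a fixed law, $I/\nu$ and $\mathcal K/\nu$ do not depend on $n$, and $\mathcal K$ is continuous. Condition 4.1 then holds whenever $\theta_0$ is interior and identifiable and the information is nonsingular.

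Part (ii) serves only to select the root. Without it, Proposition 4.1 remains true with $\theta_0$ in place of $\tilde\theta$, which is a local statement of the kind made in [7].

**Proposition 4.1.** Suppose that Conditions 2.1 and 4.1 hold, and put $L=1+\min(\tau,\log\nu)$.

(i) For every $1\le p<\infty$,

$$\|\hat\theta-\theta_0-I^{-1}W\|_p\le K\sqrt L/\nu,\qquad|E\hat\theta-\theta_0|\le K/\nu.$$

(ii) For every convex Borel set $B\subset\mathbb R^d$,

$$\big|P\{I^{1/2}(\hat\theta-\theta_0)\in B\}-\Phi_d(B)\big|\le K\nu^{-1/2}.$$

The same bound holds with $J(\hat\theta)$ in place of $I$.

The constants depend only on $\Theta,K_0,\psi,\iota,\omega$ and, in (i), on $p$.

Thus Wald ellipsoids have coverage error $O(\nu^{-1/2})$ uniformly over all laws satisfying the conditions. If $\tau$ is bounded, the linearization error is $O(1/\nu)$, with or without an atom at $\tau$.

First order efficiency implies that tests based on $\hat\theta$ lose $o(1)$ in power against least favorable alternatives. The next result shows that the loss is of smaller order than $\nu^{-1/2}$. If $\tau<\infty$, extend $\varphi$ as a constant beyond $\tau$.

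**Proposition 4.2.** Suppose that Conditions 2.1 and 4.1 hold. Fix $K_1\ge1$ and $0<\varepsilon<1$, and let $K_1^{-1}\le\vartheta^TI\vartheta\le K_1$ and $|y|\le K_1$. For $\nu\ge K$, let $P_1$ be the law with parameter $\theta_0+\vartheta$, transformation $t-\vartheta^T\varphi(t)$, and the same laws of $(C_i,Z_i)$. The test which rejects the true law $P$ when $\vartheta^TI(\hat\theta-\theta_0)>y$ has power at $P_1$ within $K\nu^{-1+\varepsilon}$ of the most powerful test of $P$ against $P_1$ with the same size. Here $K$ depends also on $K_1$ and $\varepsilon$.

Both rates in Proposition 4.1 are optimal, already in Cox's model.

**Proposition 4.3.** Let $\alpha=e^{\theta z}$, $|z|\le1$ and $\Theta=[-1,1]$. There are $\iota,\omega,c$ and $n_0$ such that the following holds for $n\ge n_0$ and every estimator $\check\theta$.

(i) For each $\tau\in[1,\infty]$, some iid law with this $\tau$ satisfies Condition 4.1, has $\nu\ge n/2$, and gives

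$$\|\check\theta-\theta_0-I^{-1}W\|_2\ge c\sqrt L/\nu.$$

(ii) If $3$ divides $n$, some law without censoring satisfies Condition 4.1 and gives

$$\sup_y\big|P\{I^{1/2}(\check\theta-\theta_0)\le y\}-\Phi(y)\big|\ge c\nu^{-1/2},$$

where $\Phi$ is the standard normal distribution function.

## 5. Proof of Proposition 4.1

By increasing $K$ we may assume that $\nu$ exceeds any given constant. The exponent $m$ may increase from line to line. We write $\nabla$ for the total derivative in $\theta$ along the recursion (4.1).

For a process $y=\sum_i\int f_i\,dN_i+\int f_0\,dt$ with predictable integrands, we call the values $f_i(t)$, for subjects $i$ at risk, its *jumps*. Its *drift* is $f_0+\sum_if_iY_i\alpha_i$.

### 5.1 Two auxiliary lemmas

Let $X_{(1)}<\dots<X_{(N)}$ be the observed failure times, and let $i_k$ be the subject failing at $X_{(k)}$. Put $r_k=r(X_{(k)})$, $H_k=\sum_{l\le k}1/r_l$ and

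$$h(t)=1+\sum_{X_{(k)}<t}\frac1{r_k},\qquad\kappa_j^\circ(t)=\sum_{X_{(k)}<t}\Big\{\frac{1(i_k=j)}{r_k}+\frac{Y_j(X_{(k)})}{r_k^2}\Big\},\qquad\kappa_j=\kappa_j^\circ+\frac{Y_j}{r\vee1}.$$

The $r_k$ are strictly decreasing positive integers. Hence $H_k\le1+\log\{N/(N-k+1)\}$ and

$$\sum_{l\le k}r_l^{-2}\le\frac2{r_k},\qquad\sum_kh(X_{(k)})^m\le KN,\qquad\sum_j\kappa_j\le2h,\qquad\kappa_j(t)\le\frac4{r(t\wedge X_j)}.\tag{5.1}$$

In the next lemma, $q=2$ for $\hat Q$, $q=1$ for $\hat x,\hat D,\hat\eta$, and $q=0$ for $U,J,\Lambda$.

**Lemma 5.1.** The following bounds hold pathwise, for all $t$ and $\theta$.

(i) We have $0\le\hat Q\le K/(r\vee1)$, $|\hat D|\le K\hat x$, $|\hat\eta|\le K$ and $|\hat\beta|+|\hat\rho|\le K\psi(\hat x)$. The jumps of the seven processes are at most $Kr^{-q}$.

(ii) The first two $\theta$-derivatives of $\hat x,r\hat Q,\hat D,\hat\eta$ are at most $Kh^m$. Those of the jumps are at most $Kh^mr^{-q}$.

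(iii) Deleting subject $j$ from the sample changes $\hat x,\hat D,\hat\eta$ by at most $Kh^m\kappa_j$, and $\hat Q$ by at most $Kh^m\kappa_j/(r\vee1)$. It changes each jump belonging to a subject $i\ne j$, and the gradient of that jump, by at most $Kh^m\kappa_jr^{-q}$.

*Proof.* After $k$ failures, $cH_k\le\hat x\le KH_k$. With one subject deleted, the value at the same time is at least $c(H_k-1)$. The numbers $\pi_k=K\psi(c(H_{k-1}-1)_+)/r_k$ satisfy $\sum_k\pi_k\le K\int_0^\infty\psi(c(u-2)_+)\,du\le K$. Therefore

$$y_0=0,\quad|y_k|\le(1+\pi_k)|y_{k-1}|+f_k\quad\Longrightarrow\quad|y_k|\le K\sum_{l\le k}f_l.\tag{5.2}$$

Apply this to $\hat Q$ with $f_k=K/r_k^2$. We obtain the bounds on $\hat Q$ and $\hat\beta$. Then apply it to $\hat D$ and $\hat\eta$ with $f_k=K/r_k$. Since $x\psi(x)$ is bounded, (i) follows.

Each jump is $r^{-q}$ times a fixed smooth function of the following arguments:

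- $1/r$, $r\hat Q$, $\hat D$ and $\hat\eta$;
- $\ell_i,\ell_i',\dot\ell_i$;
- the risk set means of $\alpha f_1f_2$, where each of $f_1,f_2$ is $1$, $\ell'$ or a component of $\dot\ell$.

For $\hat Q$ this uses the fact that $r(e^{-y/r}-1)$ is smooth in $(1/r,y)$. The function is a polynomial of degree at most two in $\hat D$, and its other arguments range over a compact convex set. Its derivatives of any fixed order are therefore at most $Kh^2$. The arguments in the last two groups have two bounded derivatives in $(\hat x,\theta)$.

The system is triangular in the order $\hat x,\hat Q,\hat D,\hat\eta$. For each of these four variables, the partial derivative of its jump with respect to the variable itself is at most $K\psi(\hat x)/r$.

Differentiate one recursion once or twice in $\theta$. The highest derivative of its own variable is multiplied by a factor of size at most $1+\pi_k$. The remaining terms involve only earlier variables or lower derivatives, so by induction they are at most $Kh^mr_k^{-q}$. Now (5.1) and (5.2) give (ii).

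For (iii), suppose that both $j$ and some $i\ne j$ are at risk. Deleting $j$ changes the risk set means and their derivatives, at fixed arguments, by at most $K/r$. It changes $r^{-q}$ by at most $Kr^{-q-1}$. If $j$ itself fails, one update is omitted.

Compare the two recursions in triangular order, first for the variables and then for their gradients. By the mean value theorem and induction, each difference satisfies (5.2) with

$$f_k=Kh^mr_k^{-q}\{1(i_k=j)+Y_j/r_k+\kappa_j^\circ\},$$

evaluated at $X_{(k)}$. Both $h$ and $\kappa_j^\circ$ are nondecreasing. The sum of the $f_k$ before time $t$ is thus at most $Kh^{m+1}\kappa_j^\circ(r\vee1)^{1-q}$ for $q=1,2$. Substitution in the jumps completes the proof. $\square$

In particular,

$$\sup_\theta\{|\nabla\Lambda|+|\nabla J|+|\nabla^2U|\}\le KN.\tag{5.3}$$

Let $t_1=\sup\{t:\bar r(t)\ge1\}$. Then $\bar r(t_1)\ge1\ge\bar r(t_1+)$ and $t_1\le KL$. On $[0,t_1]$ put $\sigma=\bar r^{-1/2}\le1$. By (2.2), $\int_0^t\sigma^k\le K\sigma^k(t)$ for $k>0$.

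We write $F=\mathcal O(f)$ if $\|F\|_p\le K_pf$ for every finite $p$. For processes, this is required at each $t\le t_1$. The inequalities of Rosenthal and Chernoff, and (2.1), give

$$r=\mathcal O(\bar r),\quad\frac1{r\vee1}=\mathcal O(\sigma^2),\quad h=\mathcal O(1+t),\quad\frac1{\bar r}\sum_i\{Y_if(Z_i)-EY_if(Z_i)\}=\mathcal O(\sigma)\tag{5.4}$$

whenever $|f|\le K$.

We shall use the following form of Gronwall's inequality.

**(G)** Let $y(0)=0$ and $k\ge1$. Suppose that the largest jump of $y$ is $\mathcal O((1+t)^m\sigma^{k+1})$, and that its drift is bounded by $K\psi(ct)|y|+\mathcal O((1+t)^m\sigma^k)$. Then $y=\mathcal O((1+t)^m\sigma^k)$.

Indeed, (2.1) and Minkowski's inequality give

$$\|y(t)\|_p\le K(1+t)^m\sigma^k(t)+K\int_0^t\psi(cu)\|y(u)\|_p\,du,$$

and the first term is nondecreasing. In our applications the norms are finite by Lemma 5.1.

Let $\epsilon_0(t)$ be the sum of the absolute values of the last expression in (5.4) over the following functions, evaluated at $(t,\theta_0)$: $f=1$, and $f=\alpha f_1f_2$, where each of $f_1,f_2$ is $1$, $\ell'/\psi(t)$ or a component of $\dot\ell$. For $\theta=\theta_0$, put $\xi=\hat x-t$ and

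$$\epsilon_1=\epsilon_0+|\xi|,\qquad\epsilon_2=\epsilon_1+\bar r|\hat Q-Q|,\qquad\epsilon=\epsilon_2+|\hat D-D|+|\hat\eta|.$$

Write $\hat s_0=\sum_iY_i\alpha_i$. At a time when $\epsilon_1\le1/2$, we have $\bar r/2\le r\le3\bar r/2$. The mean value theorem, (2.6) and Lemma 5.1 then give

$$\begin{gathered}
|\hat s/s-1|+|\hat s_0/s-1|+|\hat b-b|\le K\epsilon_1,\qquad|\hat a-a|+|\hat\chi-\chi|\le K\psi\epsilon_1,\qquad|\hat v-v|\le K\psi^2\epsilon_1,\\
|\hat\beta-\beta|\le K\psi\epsilon_2,\qquad|\hat\rho-\rho|\le K\psi\epsilon,\qquad|\hat g_i-g(t,Z_i)|+\Big|\sum_jp_j\hat g_j\hat g_j^T-\operatorname{var}[g]\Big|\le K\epsilon.
\end{gathered}\tag{5.5}$$

Here $\psi=\psi(t)$. Each occurrence of the unbounded function $D$ is offset by a factor $\psi$.

**Lemma 5.2.** For each $\theta$, $\hat x-\gamma_\theta=\mathcal O(\sigma)$, with constants independent of $\theta$. Moreover, $\epsilon=\mathcal O(\sigma)$.

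*Proof.* The martingale $\mu=\sum_i\int dM_i/\hat s$ is $\mathcal O(\sigma)$ by (2.1). On $\{r(t)>0\}$ we have $\hat x(t)\ge ct+\mu(t)$. For $t\ge1$, the inequality $\hat x<ct/2$ thus forces $|\mu|>c/2$. It follows that, on $\{r>0\}$,

$$\Big|\int_{\gamma_\theta}^{\hat x}\psi\Big|\le K\psi(ct/2)|\hat x-\gamma_\theta|+K|\mu|.$$

For $t\le1$ this bound holds because $\psi$ is bounded and positive.

Up to a constant, the left side bounds the effect of replacing $\hat x$ by $\gamma_\theta$ in the drift $\hat s_0/\hat s$ of $\hat x$. After this replacement, the drift differs from $\gamma_\theta'$ by $\mathcal O(\sigma)$, by (5.4). Also $1(r=0)\le|r/\bar r-1|=\mathcal O(\sigma)$. Hence (G) proves the first assertion, and $\epsilon_1=\mathcal O(\sigma)$.

Now let $\theta=\theta_0$. The jump of $\hat Q$ is $\hat s^{-2}-2\hat a\hat Q/\hat s-\hat v\hat Q^2+O(r^{-3})$. When $\epsilon_1\le1/2$, the drift of $\hat Q-Q$ is therefore

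$$-\{2a+sv(\hat Q+Q)\}(\hat Q-Q)+O(\epsilon_1/\bar r+\bar r^{-2}),$$

and the expression in braces is $O(\psi)$. When $\epsilon_1>1/2$, the drift is at most $K\epsilon_1\{1/\bar r+1/(r\vee1)\}$. Thus (G) with $k=3$ gives $\epsilon_2=\mathcal O(\sigma)$.

The drifts of $\hat D-D$ and $\hat\eta$ are at most $K\psi|\hat D-D|+K\epsilon_2$ and $K\psi|\hat\eta|+K\epsilon_1$, respectively. For $\epsilon_1\le1/2$ this follows from (5.5) and $\sum_ip_i(\ell_i'-\hat a)=0$. For $\epsilon_1>1/2$ it holds because both drifts are bounded. Apply (G) with $k=1$. $\square$

### 5.2 Expansion of the score

At $\theta=\theta_0$, define the predictable weights

$$\hat w_i=\hat g_i-\hat\rho\hat\eta-\lambda\{(1-\hat\beta\hat\eta)/\hat s+\hat Q(\ell_i'-\hat a)\},$$

and put

$$R=\sum_i\int_0^{t_1}(\hat w_i-w_i)\,dM_i,$$

$$\Delta_1=\int_0^{t_1}\bar r(\psi\epsilon^2+\epsilon^3)\,dt+\epsilon(t_1)+\sum_i(1+X_i-t_1)1(X_i>t_1).$$

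**Lemma 5.3.** We have $|U(\theta_0)-W-R|\le K\Delta_1$ and $\Delta_1=\mathcal O(1)$. The part of $R$ coming from an interval of length $l$ is $\mathcal O(\sqrt{1+l})$. In particular, $R=\mathcal O(\sqrt L)$.

*Proof.* Let $\zeta=\xi+\hat\eta$. The jumps of $U-\lambda\zeta$ are the $\hat w_i$. When $\epsilon\le1/2$,

$$Y_i\alpha_i=\hat sp_i\{1-\ell_i'\xi+O(\psi\xi^2)\}.$$

By (4.1) and (5.5), the drifts of $\zeta$ and $U$ are then, respectively,

$$-1+(1-\hat\beta\hat\eta)(1-\hat a\xi)-\hat s\hat v\hat Q\xi+O(\psi\xi^2)=-\beta\zeta+O(\psi\epsilon^2),$$

$$-\hat s\hat\rho\{\hat\eta(1-\hat a\xi)+\xi\}+O(\bar r\psi\xi^2)=-s\rho\zeta+O(\bar r\psi\epsilon^2).$$

Since $\lambda'=\beta\lambda-s\rho$, the linear terms cancel in the drift of $U-\lambda\zeta$, leaving $O(\bar r\psi\epsilon^2)$. When $\epsilon>1/2$, which includes the case $r=0$, Lemma 5.1 bounds this drift by $K(r+\bar r+\bar r|\zeta|)\le K\bar r\epsilon^3$.

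Integrate over $[0,t_1]$. The boundary term satisfies $|\lambda\zeta|(t_1)\le K\epsilon(t_1)$, by (2.6). The parts of $U$ and $W$ after $t_1$ are bounded by a multiple of the last sum in $\Delta_1$. This proves the first assertion.

By (2.2), the $p$th moments of the terms of that sum add up to at most $K\bar r(t_1+)\le K$ for every $p\ge1$. The terms are independent, so the sum is $\mathcal O(1)$. The rest of $\Delta_1$ is $\mathcal O(1+\int_0^{t_1}(\psi+\sigma)\,dt)=\mathcal O(1)$.

Finally, $|\hat w_i-w_i|\le K\epsilon(1+\bar r/r)$ for subjects at risk. This follows from (5.5) if $\epsilon\le1/2$, and from Lemma 5.1 otherwise. Since $\bar r\sigma^p\le1$ for $p\ge2$, inequality (2.1) gives the bounds on $R$. $\square$

**Lemma 5.4.** The quantities $J(\theta_0)-I$, $\nabla U(\theta_0)+I$ and $\Lambda(\theta)-\Lambda(\theta_0)+\mathcal K(\theta)$ are $\mathcal O(\sqrt\nu)$, the last for each fixed $\theta$.

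*Proof.* By (2.1) and (2.3), a process starting from zero with jumps $\mathcal O((1+t)^m)$ and drift $\mathcal O((1+t)^m\bar r^{1/2})$ is $\mathcal O(\sqrt\nu)$ at $t_1$. In all three cases Lemma 5.1 bounds the jumps, and shows that the part after $t_1$ is $\mathcal O(L^m)$. It remains to bound the drifts.

The drift of $J-\int s\operatorname{var}[g]\,dt$ is at most $K\bar r\epsilon$. By Lemma 5.2 and (5.4), the drift of $\Lambda$ at $\theta$ is

$$s\,e[\ell(\gamma_\theta,\theta,\cdot)]+s\log\gamma_\theta'-s\log(s/\bar r)+\mathcal O(\bar r^{1/2}).$$

This settles the first and third quantities.

For the second, note that $\nabla\log p_i=\hat g_i+(\ell_i'-\hat a)(\nabla\hat x-\hat D)$. Differentiating the identities $\sum_ip_i\hat g_i=0$ and $\sum_ip_i\hat Q(\ell_i'-\hat a)=0$ gives

$$\sum_ip_i\nabla\hat g_i=-\sum_ip_i\hat g_i\hat g_i^T-\hat\rho(\nabla\hat x-\hat D)^T,$$

$$\sum_ip_i\nabla\{\hat Q(\ell_i'-\hat a)\}=-\hat Q\{\hat\rho+\hat v(\nabla\hat x-\hat D)\}.$$

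Put $y=\nabla\hat x+\nabla\hat\eta-\hat D$. The averages, with weights $p_i$, of the jumps of $y$ and of $\nabla U+J$ are therefore

$$-(\hat\beta/\hat s)y-\hat\eta\nabla(\hat\beta/\hat s)\qquad\text{and}\qquad-\hat\rho y^T-\hat\eta\nabla\hat\rho.$$

At $\theta_0$ we have $|Y_i\alpha_i-\hat sp_i|\le K\hat sp_i|\xi|$. Considering $\epsilon\le1/2$ and $\epsilon>1/2$ separately, we find that the drift of $y$ is at most $K\psi|y|+Kh^m\epsilon$. So (G) gives $y=\mathcal O((1+t)^m\sigma)$. The drift of $\nabla U+J$ is at most $Krh^m(|y|+\epsilon)$, which has the required order. $\square$

### 5.3 Proof of part (i)

Let

$$G=|U(\theta_0)|+|\nabla U(\theta_0)+I|+|J(\theta_0)-I|.$$

Lemmas 5.3 and 5.4 give $G=\mathcal O(\sqrt\nu)$. For small constants $c_0$ and $c_1$, chosen in this order, set

$$\Omega_0=\{N\le2\nu,\ G\le c_1\nu,\ |\tilde\theta-\theta_0|\le c_0\}.$$

We claim that $P(\Omega_0^c)\le K\nu^{-p}$ for every $p$. Only the condition on $\tilde\theta$ needs comment. By (5.3), the set $\{\theta\in\Theta:|\theta-\theta_0|\ge c_0\}$ has a net of bounded cardinality which approximates $\Lambda$ within $\nu\omega(c_0)/2$ when $N\le2\nu$. The claim follows from Condition 4.1(ii), Lemma 5.4 and Markov's inequality at the points of this net.

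On $\Omega_0$, (5.3) shows that $\theta\mapsto\theta+I^{-1}U(\theta)$ has Lipschitz constant at most $1/2$ on the ball of radius $4c_0$ about $\theta_0$. It moves $\theta_0$ by at most $c_0/2$. Hence $U$ has exactly one zero in that ball, at distance at most $2|I^{-1}U(\theta_0)|\le c_0$ from $\theta_0$. This zero is nearest to $\tilde\theta$, so it is $\hat\theta$.

Let $S$ be either $I(\hat\theta-\theta_0)$ or $I^{1/2}J(\hat\theta)^{1/2}(\hat\theta-\theta_0)$. On $\Omega_0$ we have $|\hat\theta-\theta_0|\le KG/\nu$ and $|J(\hat\theta)-I|\le KG$. The latter implies $|J(\hat\theta)^{1/2}-I^{1/2}|\le KG/\sqrt\nu$. Taylor's formula, (5.3) and Lemma 5.3 now give, for both choices of $S$,

$$|S-W-R|\le K(\Delta_1+G^2/\nu)\qquad\text{on }\Omega_0.\tag{5.6}$$

The right side is $\mathcal O(1)$. On $\Omega_0^c$ we use the boundedness of $\Theta$ and Hölder's inequality. The result is

$$\hat\theta-\theta_0=I^{-1}(W+R)+\mathcal O(1/\nu).$$

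Since $R=\mathcal O(\sqrt L)$ and $EW=ER=0$, part (i) follows. $\square$

### 5.4 Proof of part (ii)

We use the following result of Shao and Zhang [17, Theorem 2.1 and Corollaries 2.2–2.3].

**Lemma 5.5.** Let $O_1,\dots,O_n$ be independent, and let $\Xi_i\in\mathbb R^d$ be a centered function of $O_i$. Suppose that $\Xi=\sum_i\Xi_i$ has covariance $\Sigma$, with smallest eigenvalue at least $\mu>0$. Let $|S-\Xi|\le\Delta$ on an event $\Omega_0$, and let $\Delta^{(j)}$ be a function of $(O_i)_{i\ne j}$. Then, for convex $B$,

$$|P(S\in B)-\mathcal N(0,\Sigma)(B)|\le\frac{259\sqrt d}{\mu^{3/2}}\sum_iE|\Xi_i|^3+\frac2\mu E(|\Xi|\Delta)+\frac2\mu\sum_jE(|\Xi_j||\Delta-\Delta^{(j)}|)+P(\Omega_0^c).$$

*Step 1. Conditioning on the survivors.* For a small constant $c_2$, let $t_0=\sup\{t:\bar r(t)\ge c_2\nu\}$. Then $\bar r(t_0)\ge c_2\nu\ge\bar r(t_0+)$, $t_0\le t_1$ and $t_0\le K/c_2$.

Let $\mathcal E=\{j:X_j\le t_0\}$. Let $\mathcal G$ be generated by $\mathcal E$ and the observations outside $\mathcal E$. Given $\mathcal G$, the observations are independent, and those outside $\mathcal E$ are constant. Put $V_i=E(W_i\mid\mathcal G)$ and $V=\sum_iV_i$.

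We have

$$E|V_i|^2\le2P(X_i>t_0)^{1/2}\|W_i\|_4^2.$$

This is immediate if $P(X_i>t_0)>1/2$. Otherwise $EW_i=0$ gives $E|V_i|^2\le2E\{|W_i|^21(X_i>t_0)\}$, and Cauchy–Schwarz applies.

By (2.3), $\sum_iE|W_i|^p\le K\nu$, so $E|V|^2\le K\sqrt{c_2}\,\nu$. Fix $c_2$ so that this is at most $\iota\nu/2$. Let $\Sigma_{\mathcal G}=\operatorname{Cov}(W\mid\mathcal G)$. Its mean $\Sigma=I-\operatorname{Cov}V$ has eigenvalues at least $\iota\nu/2$. As $\Sigma_{\mathcal G}$ is a sum of independent matrices,

$$E|\Sigma_{\mathcal G}-\Sigma|^2\le K\nu.\tag{5.7}$$

*Step 2. Deleting one observation.* Let $F^{(j)}$ denote a quantity $F$ recomputed without subject $j$, with all deterministic functions and centerings unchanged. Put

$$\langle F\rangle=\Big(\sum_{j\in\mathcal E}|F-F^{(j)}|^2\Big)^{1/2}.$$

We claim that

$$E\langle\Delta_1\rangle^2+E\langle G^2/\nu\rangle^2+E\langle R\rangle^2\le K.\tag{5.8}$$

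From (5.1) and (5.4),

$$\sum_j1(t\wedge X_j\le t_0)\,\kappa_j(t)^2\le\frac{8h(t)}{r(t_0)\vee1}=\mathcal O\Big(\frac{1+t}\nu\Big).\tag{5.9}$$

Deletion changes $\epsilon_0$ by at most $KY_j/\bar r$. Together with Lemma 5.1, this gives

$$|\epsilon-\epsilon^{(j)}|\le Kh^m\kappa_j\{1+r/\bar r+\bar r/(r\vee1)\}.$$

Thus $\langle\epsilon(t)\rangle=\mathcal O((1+t)^m\nu^{-1/2})$. For $k=2,3$ we have $\langle F^k\rangle\le K(|F|^{k-1}\langle F\rangle+\langle F\rangle^k)$. Subjects in $\mathcal E$ do not contribute to the last sum in $\Delta_1$. By (2.3), therefore,

$$\langle\Delta_1\rangle=\mathcal O\Big(\int_0^{t_1}(1+t)^m\{(\bar r/\nu)^{1/2}+\bar r/\nu\}\,dt+L^m\nu^{-1/2}\Big)=\mathcal O(1).$$

Next, Lemma 5.1 gives

$$|G-G^{(j)}|\le K\sum_kh(X_{(k)})^m\{\kappa_j(X_{(k)})+1(i_k=j)\}.$$

The pathwise inequality in (5.9) holds for all $t$. With (5.1), it yields

$$\langle G\rangle\le KN(r(t_0)\vee1)^{-1/2}+K\sqrt N=\mathcal O(\sqrt\nu).$$

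Hence $\langle G^2/\nu\rangle=\mathcal O(1)$.

Finally, for $j\in\mathcal E$,

$$R-R^{(j)}=\int_0^{t_0}(\hat w_j-w_j)\,dM_j+\sum_{i\ne j}\int_0^{t_1}1(t\wedge X_j\le t_0)(\hat w_i-\hat w_i^{(j)})\,dM_i.$$

The integrands are predictable, and $|\hat w_i-\hat w_i^{(j)}|\le Kh^m\kappa_j(1+\bar r/r)$ by Lemma 5.1. Sum the second moments of the right side over all $j$. The martingale isometry and (5.9) give

$$E\langle R\rangle^2\le Kt_0+\frac K\nu\int(1+t)^m\bar r\,dt\le K.$$

This proves (5.8).

*Step 3. Conditional normal approximation.* Let $\bar R=E(R\mid\mathcal G)$. The Efron–Stein inequality [8] bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Applied given $\mathcal G$, it shows that

$$E|R-\bar R|^2\le E\langle R\rangle^2\le K.$$

Thus conditioning has removed the factor $L$.

Apply Lemma 5.5, given $\mathcal G$, to $S-V-\bar R$. In view of (5.6), take

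$$\Xi_i=W_i-V_i,\qquad\Delta=|R-\bar R|+K(\Delta_1+G^2/\nu).$$

For $j\in\mathcal E$, form $\Delta^{(j)}$ by deletion with $\bar R$ held fixed. For $j\notin\mathcal E$ we have $\Xi_j=0$.

By (5.7), we may take $\mu=\iota\nu/4$ outside an event of probability at most $K/\nu$. Cauchy–Schwarz, $E\Delta^2\le K$ and (5.8) show that the bound of Lemma 5.5 then has expectation at most $K\nu^{-1/2}$. The total variation distance between $\mathcal N(0,\Sigma_{\mathcal G})$ and $\mathcal N(0,\Sigma)$ is at most $K|\Sigma_{\mathcal G}-\Sigma|/\nu$. Writing $f(y)=\mathcal N(y,\Sigma)(B)$, we obtain

$$P(S\in B)=Ef(V+\bar R)+O(\nu^{-1/2}).\tag{5.10}$$

Apply Lemma 5.5 also to $W$ with $\Delta=0$, once conditionally and once unconditionally. Comparing the two results gives

$$Ef(V)=\mathcal N(0,I)(B)+O(\nu^{-1/2}).\tag{5.11}$$

*Step 4. Removing $\bar R$.* The gradient $f'$ and the Hessian of $f$ are bounded by $K\nu^{-1/2}$ and $K/\nu$, uniformly in $B$. As $V$ is $\mathcal G$-measurable,

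$$Ef(V+\bar R)-Ef(V)=E\{f'(V)^TR\}+O(L/\nu).$$

Split $R=\sum_{k\ge0}R_k$, where $R_0$ comes from $[0,t_0]$ and $R_k$ from $(t_0+k-1,t_0+k]$. Lemma 5.3 gives $\|R_k\|_2\le K$. The term $R_0$ contributes $O(\nu^{-1/2})$.

For $k\ge1$, put

$$V^{[k]}=V-\sum_i\int_{t_0+k-1}^\infty w_i\,dM_i.$$

This is $\mathcal F_{t_0+k-1}$-measurable, because $V_i=W_i$ if $X_i>t_0$ and $V_i$ is a constant otherwise. Hence $E\{f'(V^{[k]})^TR_k\}=0$. By (2.2), $\|V-V^{[k]}\|_2\le K\sqrt\nu\,e^{-ck}$. It follows that

$$|E\{f'(V)^TR_k\}|\le K\nu^{-1/2}e^{-ck}.$$

Sum over $k$ and note that $L/\nu\le K\nu^{-1/2}$. Together with (5.10) and (5.11), this gives

$$|P(S\in B)-\mathcal N(0,I)(B)|\le K\nu^{-1/2}.$$

Replacing $B$ by $I^{1/2}B$ proves both assertions of part (ii). $\square$

## 6. Proofs of Propositions 4.2 and 4.3

### 6.1 Proof of Proposition 4.2

We follow the argument of Bickel, Chibisov and van Zwet [2], by which the loss of power is quadratic in the error of the test statistic. The log hazard ratio of $P_1$ to $P$ is

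$$u=\ell(t-\vartheta^T\varphi,\theta_0+\vartheta,z)-\ell(t,\theta_0,z)+\log(1-\vartheta^T\varphi').$$

Proposition 2.1 and the boundedness of $t\psi(t/2)$ give $|u|\le K\nu^{-1/2}$ and $|u-\vartheta^Tw|\le K(1+t)^2/\nu$. By (2.3) and Rosenthal's inequality, the log likelihood ratio is

$$\mathcal L=\sum_i\int u\,dM_i-\sum_i\int(e^u-1-u)Y_i\alpha_i\,dt=\vartheta^TW-\tfrac12\vartheta^TI\vartheta+\mathcal O(\nu^{-1/2}).$$

Its independent summands satisfy $Ee^{\mathcal L_i}=1$ and $|\mathcal L_i|\le K\nu^{-1/2}(\delta_i+X_i)$. For large $\nu$, (2.2) therefore gives $Ee^{2\mathcal L}=\prod_i\{1+E(e^{\mathcal L_i}-1)^2\}\le K$.

Put $\hat{\mathcal L}=\vartheta^TI(\hat\theta-\theta_0)-\frac12\vartheta^TI\vartheta$ and $y'=y-\frac12\vartheta^TI\vartheta$. Proposition 4.1(i) gives $\hat{\mathcal L}-\mathcal L=\mathcal O(\sqrt{L/\nu})$. By the Neyman–Pearson argument, the loss of power is at most

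$$E(e^{\mathcal L}-e^{y'})\{1(\mathcal L>y')-1(\hat{\mathcal L}>y')\}.$$

Let $\varsigma=\nu^{-(1-\varepsilon)/2}$. The event $|\hat{\mathcal L}-\mathcal L|>\varsigma$ contributes $O(1/\nu)$, by Markov's inequality with a high moment and Cauchy–Schwarz. Its complement contributes at most $K\varsigma P(|\hat{\mathcal L}-y'|\le\varsigma)$. This is at most $K\varsigma^2$, by Proposition 4.1(ii). $\square$

### 6.2 Proof of Proposition 4.3

Here the transformation varies, so we return to the original time scale.

*Part (i).* We use a hypercube of transformations, as in Assouad's method [18]. Let $\theta_0=0$ and $C_i=\tau$, and let the $Z_i$ be independent symmetric signs. Put

$$k_0=\lfloor\min(\tau,\tfrac12\log n)\rfloor,\qquad f(t)=\{\min(t,1-t)\}_+,\qquad a_k=\tfrac12(e^k/n)^{1/2}.$$

For signs $u_0,\dots,u_{k_0-1}$, define

$$\Gamma_u(t)=t+\sum_{k<k_0}u_ka_kf(t-k).$$

Each $\Gamma_u$ fixes $\tau$ and the integers. For every $u$ we have $I=\nu=n(1-e^{-\tau})$ and $\mathcal K(\theta)=\nu\log\cosh\theta$. So Condition 4.1 holds with fixed $\iota$ and $\omega$. The efficient score is

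$$W_u=\sum_iZ_i(\delta_i-X_i)-\sum_{k<k_0}u_ka_k\sum_iZ_if(X_i-k).$$

Give $u$ the uniform prior. The likelihood factors over the intervals $(k,k+1]$ and does not involve the $Z_i$. Thus the $u_k$ are independent given the data, and their posterior variances $v_k\le1$ do not depend on the $Z_i$. The Bayes risk for estimating $W_u/\nu$ is the expected posterior variance. After averaging over the $Z_i$, it equals

$$\nu^{-2}\sum_{k<k_0}E\Big\{v_ka_k^2\sum_if(X_i-k)^2\Big\}.\tag{6.1}$$

Two laws differing only in $u_k$ have Kullback–Leibler divergence at most $Kne^{-k}a_k^2\le K$. By convexity, the same holds for the mixtures $P_+,P_-$ corresponding to $u_k=\pm1$. The Bretagnolle–Huber inequality [18, Lemma 2.6] gives

$$Ev_k\ge\int\min(dP_+,dP_-)\ge\tfrac12e^{-K}.$$

Given $u$, the number of $X_i$ in $[k+\frac14,k+\frac34]$ is binomial with mean at least $cne^{-k}\ge c\sqrt n$. Hence $a_k^2\sum_if(X_i-k)^2\ge c$ with probability tending to one, uniformly in $k$ and $u$. For large $n$, each expectation in (6.1) is therefore at least $c$. Since $k_0\ge cL$, part (i) follows.

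*Part (ii).* Let $n=3k$. Take $2k$ subjects with $Z_i=1$ and constant hazard $1+u$, and $k$ subjects with $Z_i=0$ and constant hazard $1-2u$. This is Cox's model with $\theta(u)=\log\{(1+u)/(1-2u)\}$. Let $P_\pm$ and $\theta_\pm$ correspond to $u=\pm(6k)^{-1/2}$.

Put $s_0=ke^{-t}$ and $s_1=2ke^\theta\exp(-e^\theta t)$. Formula (2.7) gives

$$I=\int\frac{s_0s_1}{s_0+s_1}\,dt=\int\Big\{\frac{4s_0+s_1}9-\frac{(2s_0-s_1)^2}{9(s_0+s_1)}\Big\}dt=\frac{2k}3+O(k\theta^2).$$

Under either law, $I^{1/2}(\theta_+-\theta_-)=2+O(1/k)$. Moreover,

$$\mathcal K(\theta)=\int s\big\{\log e[\exp((\theta-\theta_0)Z)]-(\theta-\theta_0)e[Z]\big\}\,dt\ge cn(\theta-\theta_0)^2,$$

as one sees by restricting the integral to $t\le1$. So Condition 4.1 holds.

The laws form an exponential family in $u$, with sufficient statistic

$$Y=(6k)^{-1/2}\Big(2\sum_{Z_i=0}T_i-\sum_{Z_i=1}T_i\Big).$$

Put $\gamma=2(6k)^{-1/2}$. Up to $O(1/k)$, the first three cumulants of $Y$ under $P_\pm$ are $\pm1+\gamma/2$, $1\pm\gamma$ and $\gamma$. Grouping the subjects in threes makes $Y$ a normalized sum of $k$ iid variables. These have bounded fourth moments and satisfy Cramér's condition uniformly for small $u$. The Edgeworth expansion [15, Chapter VI] gives, with $z=y\mp1$,

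$$P_\pm(Y\le y)=\Phi(z)-\gamma\Phi'(z)\Big\{\frac12\pm\frac z2+\frac{z^2-1}6\Big\}+O(1/k).$$

Consider the likelihood ratio test of $P_-$ against $P_+$ which rejects when $Y>-1+\gamma/3$. It has size $\frac12+O(1/k)$ and power $\Phi(2)-\gamma\Phi'(2)/3+O(1/k)$. Its critical likelihood ratio tends to $e^{-2}<1$.

Suppose that the supremum in part (ii) is at most $\varsigma$ under both laws. The test which rejects when $\check\theta>\theta_-$ then has size at most $\frac12+\varsigma$ and power at least $\Phi(2)-\varsigma-O(1/k)$. The Neyman–Pearson lemma yields

$$2\varsigma\ge\gamma\Phi'(2)/3-O(1/k).$$

Since $\nu=3k$, this proves part (ii). $\square$
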